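# High-order Barrier Functions: A Short Lyapunov Proof of Invariance and, for Compact Sets, Asymptotic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Shaw Cortez and Dimarogonas showed that, for a locally Lipschitz system, the set defined by a high-order barrier function is forward invariant, and that it is locally asymptotically stable if it is compact and the system is forward complete. In this paper, we derive both statements from one explicit Lyapunov function, the largest of the suitably rescaled constraint violations. Its decrease is proved in a few lines, with no comparison system, cascade theorem, tangent cone or induction on the order. Forward completeness is not needed. We also give short proofs of the accompanying control results, including the singularity-free, performance-critical design for unconstrained inputs and singular points away from the safety boundary.

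## I. Introduction

A safety certificate should keep the state in a prescribed set, and it should bring the state back after a small violation. For constraints of relative degree one, zeroing barrier functions do both [1], [2]. The reason is simple: if $\dot h\ge-\alpha(h)$, then the violation $\max\{0,-h\}$ is a Lyapunov function for the set $\{h\ge0\}$.

Constraints of higher relative degree are handled by a chain of functions $\psi_0=h,\psi_1,\dots,\psi_r$, of which only the last is required to be nonnegative [3]–[5]. Tan, Shaw Cortez and Dimarogonas [6] allowed extended class $\mathcal K$ functions in this chain. Their main result is that the set on which $\psi_0,\dots,\psi_{r-1}$ are nonnegative is forward invariant and, when compact, asymptotically stable. Invariance is obtained from Brezis's theorem. The stability proof has four stages: a vector comparison lemma, an induction on a comparison cascade using a cascade stability theorem, a second induction for stability of the nonnegative orthant, and a transfer back to the state space.

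Later work has extended this result. Lyu, Xu and Hong [7] treat external inputs. Their stability proof for a single system bounds the violations by a vector comparison system and then invokes the result of [6]. For interconnections, they propagate a scalar $\mathcal{KL}$ estimate along the chain. Marley, Skjetne and Teel [8] give conditions for uniform asymptotic stability of closed sets and for input-to-state stability. We have not consulted the full text of [8], so our comparison of proofs is with [6] and [7].

In this paper, we show that the first-order argument works at every order once the violations are measured on the right scales. Taking a maximum of rescaled functions is a known device. It is used for small-gain theorems in [9], [10] and for monotone systems in [11], [12]. What we add is a closed-form scaling for barrier chains and a direct proof that it works; we are not aware of either in the barrier function literature. The contributions are as follows:

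1. We give an explicit Lyapunov function for any high-order barrier function (Lemma 1). Its verification neither inverts nor differentiates the class $\mathcal K$ functions.
2. We deduce forward invariance and, for a compact set, local asymptotic stability (Theorem 1). This is the main result of [6] (Propositions 1 and 3 there), without the forward completeness assumption.
3. We recover the control results of [6] (Theorems 1 and 2 there) for locally Lipschitz feedback. The second concerns unconstrained inputs and singular points away from the safety boundary.

Apart from calculus, the proofs use only the standard existence, continuation and continuous dependence properties of locally Lipschitz differential equations. Results of [6] are numbered as in its arXiv version.

*Notation*: $L_fh=\frac{\partial h}{\partial x}f$ is the Lie derivative, and $\|x\|_{\mathscr A}$ is the distance from $x$ to a set $\mathscr A$. The nonnegative orthant is $\mathbb R^r_+$. An *extended class $\mathcal K$ function* is a continuous, strictly increasing map $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. It need not be unbounded.

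## II. High-order barrier functions

Consider the system
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is locally Lipschitz, and let $x(t,x_0)$ be the solution with $x(0)=x_0$.

### A. Definitions

For $h:\mathbb R^n\to\mathbb R$ and extended class $\mathcal K$ functions $\alpha_1,\dots,\alpha_r$, let
$$\psi_0=h,\qquad \psi_k=L_f\psi_{k-1}+\alpha_k(\psi_{k-1}),\quad 1\le k\le r. \tag{2}$$
The data are assumed smooth enough for $\psi_0,\dots,\psi_{r-1}$ to be differentiable. Along solutions we then have
$$\dot\psi_{k-1}=\psi_k-\alpha_k(\psi_{k-1}),\qquad 1\le k\le r. \tag{3}$$
Define
$$\mathscr C=\{x:\psi_0(x)\ge0,\dots,\psi_{r-1}(x)\ge0\},\qquad \mathscr N_\epsilon=\{x:\|x\|_{\mathscr C}\le\epsilon\}.$$
The set $\mathscr C$ is closed, and we take it to be nonempty.

**Definition 1** ([6]). The function $h$ is a *high-order barrier function* (HOBF) if $\psi_r\ge0$ on an open set $\mathscr D\supset\mathscr C$.

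**Definition 2.** The set $\mathscr C$ is *forward invariant* if solutions starting in it remain in it as long as they exist. It is *asymptotically stable* if, in addition, it is

- *uniformly stable*: for each $\epsilon>0$ there is $\delta>0$ such that solutions starting in $\mathscr N_\delta$ exist and remain in $\mathscr N_\epsilon$ for all $t\ge0$;
- *attractive*: for some $\delta>0$, $\|x(t,x_0)\|_{\mathscr C}\to0$ for every $x_0\in\mathscr N_\delta$.

### B. A Lyapunov function for the set $\mathscr C$

Define extended class $\mathcal K$ functions $\gamma_r,\dots,\gamma_0$ by
$$\gamma_r(s)=s,\qquad \gamma_{k-1}(s)=\gamma_k\big(\tfrac12\alpha_k(s)\big),$$
and let
$$V(x)=\max\big\{0,\,-\gamma_0(\psi_0(x)),\,\dots,\,-\gamma_{r-1}(\psi_{r-1}(x))\big\}. \tag{4}$$
The function $V$ is continuous and nonnegative, and it vanishes exactly on $\mathscr C$. The scales are chosen so that, when $\psi_{k-1}$ is the worst violation, the term $\psi_k$ in (3) can cancel at most half of the restoring term $-\alpha_k(\psi_{k-1})$.

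**Lemma 1.** *Let $h$ be an HOBF, and let $x:[t_0,t_1]\to\mathscr D$ be a solution of (1) with $t_0<t_1$. If $V(x(t_1))>0$, then $V(x(t_1))<V(x(t_0))$. In particular, $V$ is nonincreasing along solutions in $\mathscr D$.*

*Proof.* Let $\tau$ be any maximizer of $V(x(t))$ on $[t_0,t_1]$. It suffices to show that $\tau=t_0$.

Since $V(x(\tau))>0$, there is $k\in\{1,\dots,r\}$ with $V=-\gamma_{k-1}(\psi_{k-1})$ at $x(\tau)$. At this point $\psi_{k-1}<0$ and
$$\gamma_k(\psi_k)\ \ge\ -V\ =\ \gamma_k\big(\tfrac12\alpha_k(\psi_{k-1})\big).$$
The inequality holds by (4) if $k<r$, and by $\psi_r\ge0$ if $k=r$. Hence $\psi_k\ge\frac12\alpha_k(\psi_{k-1})$, and (3) gives
$$\dot\psi_{k-1}\ \ge\ -\tfrac12\alpha_k(\psi_{k-1})\ >\ 0\qquad\text{at time }\tau.$$
If $\tau>t_0$, then $\psi_{k-1}$ is strictly smaller just before $\tau$, so $V$ is strictly larger there. This contradicts the choice of $\tau$. ∎

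### C. Forward invariance and asymptotic stability of the set $\mathscr C$

What remains is Lyapunov's direct method for sets (see, e.g., [13]), which we write out in full.

**Theorem 1.** *Let $h$ be an HOBF for the system (1). Then:*

1. *$\mathscr C$ is forward invariant.*
2. *If $\mathscr C$ is compact, it is asymptotically stable, and the convergence is uniform over initial states in a neighborhood of $\mathscr C$.*

*Proof.* *Forward invariance.* Suppose that $x(0)\in\mathscr C$ and $x(T)\notin\mathscr C$ for some $T>0$. Let $t_0$ be the last time in $[0,T]$ with $x(t_0)\in\mathscr C$. Since $\mathscr D$ is open, $x([t_0,t_1])\subset\mathscr D$ for some $t_1\in(t_0,T]$. Then $V(x(t_1))>0=V(x(t_0))$, contrary to Lemma 1.

*Uniform stability.* Let $\mathscr C$ be compact, and let $\epsilon>0$ be small enough that $\mathscr N_\epsilon\subset\mathscr D$. Choose $c>0$ below the minimum of $V$ on $\{\|x\|_{\mathscr C}=\epsilon\}$. The set
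$$\Omega=\{x\in\mathscr N_\epsilon: V(x)\le c\}$$
is a compact neighborhood of $\mathscr C$, so it contains some $\mathscr N_\delta$. By Lemma 1, a solution starting in $\Omega$ keeps $V\le c$ while it is in $\mathscr N_\epsilon$, and so it never reaches $\{\|x\|_{\mathscr C}=\epsilon\}$. It therefore remains in $\Omega$ and exists for all $t\ge0$.

*Attraction.* Given $\eta\in(0,\epsilon)$, choose $c'>0$ below the minimum of $V$ on $\{\eta\le\|x\|_{\mathscr C}\le\epsilon\}$. On the compact set $\{x_0\in\Omega:V(x_0)\ge c'\}$, the function $V(x_0)-V(x(1,x_0))$ is continuous and, by Lemma 1, positive. Hence it is at least some $d>0$ there. Thus $V$ drops by at least $d$ in each unit of time until it is below $c'$. It follows that $\|x(t,x_0)\|_{\mathscr C}<\eta$ for all $x_0\in\Omega$ and all $t\ge c/d+1$. ∎

This completes the proof of the main result of [6].

**Remark 1.** Lemma 1 replaces the comparison lemma, the cascade theorem and both inductions of [6]. Since $V$ is defined on the state space, there is nothing to transfer back from the coordinates $\psi_k$. The lemma also replaces Brezis's theorem. This is useful because inferring tangency to $\mathscr C$ from the signs of the $L_f\psi_{k-1}$ on the boundary needs, in general, a constraint qualification. For $r=1$ we have $V=\max\{0,-\frac12\alpha_1(h)\}$, a rescaling of the function used in [1].

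**Remark 2.** The proofs use the vector field only on $\mathscr D$. They need it to be locally Lipschitz there, and they need (3) and $\psi_r\ge0$ to hold along its solutions in $\mathscr D$.

### D. Noncompact sets

A noncompact variant is stated without proof in [6, Remark 2]. It is not needed for Theorem 1, but it follows from the same scales. We add one hypothesis, that $\mathscr D$ contains some $\mathscr N_\rho$. Write $\psi=(\psi_0,\dots,\psi_{r-1})$.

**Proposition 1.** *Let $h$ be an HOBF, let (1) be forward complete, and let $\mathscr N_\rho\subset\mathscr D$ for some $\rho>0$. Suppose that there are class $\mathcal K$ functions $\kappa_1,\kappa_2$ with*
$$\kappa_1(\|x\|_{\mathscr C})\le\|\psi(x)\|_{\mathbb R^r_+}\le\kappa_2(\|x\|_{\mathscr C}),\qquad x\in\mathscr D. \tag{5}$$
*Then $\mathscr C$ is asymptotically stable.*

*Proof.* By (4) and (5), $V\to0$ along a sequence in $\mathscr D$ if and only if $\|x\|_{\mathscr C}\to0$. Hence, for $0<\epsilon\le\rho$, $V$ has a positive infimum on $\{\|x\|_{\mathscr C}=\epsilon\}$, and the set $\Omega$ above contains some $\mathscr N_\delta$. Uniform stability follows as before, with existence of solutions now assumed.

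For attraction, take a solution that remains in $\mathscr D$. Fix $\theta_0<0$ and set $\theta_k=\frac12\alpha_k(\theta_{k-1})<0$. Suppose that $\psi_k\ge\theta_k$ for all large $t$, as is true for $k=r$. For these $t$, (3) gives $\dot\psi_{k-1}\ge-\theta_k>0$ whenever $\psi_{k-1}\le\theta_{k-1}$. So $\psi_{k-1}\ge\theta_{k-1}$ for all large $t$, and this passes down to $\psi_0$. Letting $\theta_0\to0$ yields $\|\psi\|_{\mathbb R^r_+}\to0$, and (5) concludes the proof. ∎

**Remark 3.** The added hypothesis cannot be dropped. Take $\dot x_1=0$ and $\dot x_2=\min\{-x_2,\ x_2+2e^{-x_1}\}$, with $r=1$, $h=x_2$, $\alpha_1(s)=s$ and $\mathscr D=\{x_2>-e^{-x_1}\}$. All other hypotheses hold. Yet the points $(x_1,-3e^{-x_1})$ come arbitrarily close to $\mathscr C$, and the solutions starting from them diverge.

## III. High-order control barrier functions

Consider the control affine system
$$\dot x=f(x)+g(x)u,\qquad u\in U\subset\mathbb R^m, \tag{6}$$
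where $f$ and $g$ are locally Lipschitz. We define $\psi_0,\dots,\psi_{r-1}$ and $\mathscr C$ by (2), using the drift $f$. Each $\alpha_k$ is taken to be $r-k$ times differentiable. Put
$$p=L_f\psi_{r-1}+\alpha_r(\psi_{r-1}),\qquad q=L_g\psi_{r-1}.$$

**Definition 3** ([6]). A function $b$, with $b,L_fb,\dots,L_f^{r-1}b$ differentiable, has *least relative degree* $r$ in $\mathscr D$ if $L_gL_f^kb=0$ on $\mathscr D$ for $0\le k\le r-2$. The function $h$ is a *high-order control barrier function* (HOCBF) if it has least relative degree $r$ in an open set $\mathscr D\supset\mathscr C$ and $\sup_{u\in U}(p+qu)\ge0$ on $\mathscr D$.

One chain rule computation serves both this section and the next. Let $h=\Phi_0(b)$, where $\Phi_0$ is $r$ times differentiable and $b$ has least relative degree $r$ in $\mathscr D$. Define
$$\Phi_k(z_0,\dots,z_k)=\sum_{j=0}^{k-1}z_{j+1}\frac{\partial\Phi_{k-1}}{\partial z_j}+\alpha_k(\Phi_{k-1}),\qquad 1\le k\le r. \tag{7}$$
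Then $\psi_k=\Phi_k(b,\dots,L_f^kb)$ for $k<r$, and $p=\Phi_r(b,\dots,L_f^rb)$. Moreover, $\partial\Phi_k/\partial z_k=\Phi_0'(z_0)$. Hence, on $\mathscr D$,
$$L_g\psi_k=0\quad(0\le k\le r-2),\qquad q=\Phi_0'(b)\,L_gL_f^{r-1}b. \tag{8}$$
Omitting the terms $\alpha_k$ from (7) shows in the same way that $h$ has least relative degree $r$ in $\mathscr D$.

**Corollary 1.** *Let $h$ be an HOCBF, and let $u:\mathscr D\to U$ be locally Lipschitz with $p+qu\ge0$ on $\mathscr D$. Then $\mathscr C$ is forward invariant for the closed loop. If $\mathscr C$ is compact, it is asymptotically stable.*

*Proof.* Apply (8) with $b=h$ and $\Phi_0$ the identity. It shows that (3) holds along closed-loop solutions in $\mathscr D$, with $\psi_r=p+qu\ge0$. By Remark 2, Theorem 1 applies. ∎

## IV. Singularity-free, performance-critical HOCBFs

Let $U=\mathbb R^m$. Given a nominal controller $u_{\rm nom}$, consider the safety filter
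$$u(x)=\arg\min_{v\in\mathbb R^m}\|v-u_{\rm nom}(x)\|^2\quad\text{s.t.}\quad p(x)+q(x)v\ge0. \tag{9}$$
This program may be infeasible where $q=0$. The remedy of [6] is to flatten the constraint away from its boundary. For a constraint $b\ge0$ and a number $\xi>0$, set $h=\chi(b/\xi)$. Here $\chi$ is $r$ times differentiable, $\chi(0)=0$, $\chi'>0$ on $(-\infty,1)$, and $\chi=1$ on $[1,\infty)$.

**Theorem 2.** *Let $U=\mathbb R^m$, and let $b$ have least relative degree $r$ in an open set $\mathscr D\supset\{b\ge0\}$. Assume that $L_gL_f^{r-1}b\ne0$ on $\mathscr D\cap\{b<\xi\}$. Let $h=\chi(b/\xi)$, and assume that $p$, $q$ and $u_{\rm nom}$ are locally Lipschitz on $\mathscr D$. Then:*

1. *$h$ is an HOCBF.*
2. *The controller (9) is locally Lipschitz on $\mathscr D$ and renders $\mathscr C$ forward invariant.*
3. *$u=u_{\rm nom}$ on $\{b\ge\xi\}$, and hence on any performance-critical region contained in this set.*

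*Proof.* We have $\mathscr C\subset\{h\ge0\}=\{b\ge0\}\subset\mathscr D$. Take $\Phi_0(z_0)=\chi(z_0/\xi)$. By (8), $q\ne0$ on $\mathscr D\cap\{b<\xi\}$, and $q=0$ on $\{b\ge\xi\}$.

A differentiable function that is constant on a closed half-space has zero gradient there. So (7) gives $\Phi_k=\alpha_k\circ\dots\circ\alpha_1(1)$ on $\{z_0\ge\xi\}$, and thus $p>0$ on $\{b\ge\xi\}$. The constraint in (9) is therefore feasible throughout $\mathscr D$ and holds for every input on $\{b\ge\xi\}$. This proves 1) and 3).

Let $a=p+qu_{\rm nom}$. The usual formula for projection onto a half-space can be written as
$$u=u_{\rm nom}+\frac{\max\{0,-a\}}{\|q\|^2+\max\{0,a\}}\,q^\top.$$
The denominator is positive on $\mathscr D$, because $q=0$ implies $a=p>0$. Hence $u$ is locally Lipschitz, and Corollary 1 gives 2). ∎

Theorem 2 covers Propositions 4 and 5 and Theorem 2 of [6], under the Lipschitz regularity used in their proofs. The boundedness of $u_{\rm nom}$ assumed there is not needed.

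## V. An application to the double integrator

A simple example shows why the rescaling in (4) matters. Let $\dot x_1=x_2$, $\dot x_2=u$, $h=x_1$ and $\alpha_1(s)=\alpha_2(s)=\lambda s$ with $\lambda>0$. Then $\psi_1=x_2+\lambda x_1$, and the filter (9) is
$$u=\max\{u_{\rm nom},\,-2\lambda x_2-\lambda^2x_1\}.$$
If $u_{\rm nom}$ is globally Lipschitz, the closed loop is forward complete. Since $\psi$ is a linear isomorphism, (5) holds on $\mathscr D=\mathbb R^2$, and Proposition 1 shows that $\mathscr C$ is asymptotically stable.

Suppose that the filter is active at the point where $\psi=(-1,-1)$. There $\dot\psi_0=\lambda-1$ and $\dot\psi_1=\lambda$. For $\lambda<\frac12$, both the Euclidean norm and the maximum of the two violations are increasing, so neither is a Lyapunov function. In contrast,
$$V=\max\Big\{0,\ -\tfrac{\lambda^2}{4}x_1,\ -\tfrac{\lambda}{2}(x_2+\lambda x_1)\Big\}$$
decreases strictly along every solution outside $\mathscr C$, by Lemma 1.

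## VI. Conclusion

Every high-order barrier function comes with the explicit Lyapunov function (4), whose decrease is checked at a single maximizing time. Forward invariance of the associated set, and its local asymptotic stability in the compact case, then follow as they do for relative degree one. The same argument applies under any locally Lipschitz feedback that satisfies the barrier condition.
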